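# SHARED ROUTING FOR LLM JUDGES: HOW MUCH BUDGET DOES IT TAKE TO SERVE MANY METRICS?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Recalibrated routing selects LLM judges to optimize one classification metric under a budget. In practice, the same judge outputs often feed several decisions with different metrics. We determine how far single-metric optimality can be strengthened when the calls are shared and only the final decision may depend on the metric. Our results are worst-case population statements. They allow $\kappa$ times the budget, several routers on one item, and arbitrary dependence among judges. For binary labels and $b\ge2$, the optimal regret over all $F_\beta$ with $\beta\in[1/b,b]$ has order $(1-b^{-1/\kappa})/\kappa$. For a fixed number $m$ of classes, reproducing every decision of every affordable router within class-conditional total variation $\varepsilon$ takes a budget factor $\varepsilon^{-(m-1)/m}$, up to logarithms. Finally, routing by any fixed per-item score has worst-case $F_1$ regret of order at least $\kappa^{-1/2}$, even after optimal recalibration, and the Brier score attains this order.

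## 1 INTRODUCTION

ReCal-Route (Anonymous, 2027) chooses which LLM judges to call, recalibrates their outputs, and thresholds the result to maximize a specified $F_\beta$. Under suitable assumptions, its regret vanishes with the sample size. A moderation system, however, may use the same outputs for automatic removal, which needs precision, and for human review, which needs recall. A threshold can be changed for free, whereas a new call must be paid for. This raises two questions. Can the guarantee hold for many metrics at once? And how much is gained by letting the metric guide the calls, given that it already guides the threshold?

The first question concerns the comparison of experiments (Blackwell, 1953; Le Cam, 1964). The closest work we know is de Oliveira et al. (2026). They bound the number of arbitrarily correlated sources needed to act robustly in one given decision problem, and their bound depends on that problem. We need a single selection of sources to serve all problems approximately.

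Two standard arguments apply to this task. Polytope approximation (Dudley, 1974; Rote, 1992) gives a budget factor $O(\varepsilon^{-(m-1)/2})$ for $m$ classes and two-action decisions. The squared-increment argument for posterior martingales (e.g., Aaronson, 2005) gives $O(\varepsilon^{-2})$ for general decisions. We show that the correct exponent for general decisions is $(m-1)/m$, which improves on both for every $m\ge3$.

**Contributions.** **(i) Framework:** We measure the cost of sharing calls by the budget factor needed to match metric-specific routers. **(ii) Method:** We construct a random portfolio of routers whose size does not depend on the number of judges, contexts, or actions. It draws on sensitivity sampling (Langberg and Schulman, 2010), barycentric spanners (Awerbuch and Kleinberg, 2008), and control variates. **(iii) Theory:** We prove lower bounds against all adaptive calling procedures. They are tight up to constants for the $F_\beta$ family and up to logarithms for $m$ classes. We also find the optimal order for fixed per-item scores. The two binary upper bounds adapt the standard arguments above. To our knowledge, the lower bounds and the $m$-class upper bound are new. **(iv) Applications:** We give consequences for learned routers, macro-$F_1$, and label shift.

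## 2 FRAMEWORK

### 2.1 Routers and shared calls

An *instance* specifies the joint law of a label $Y$, a context $Z$, and the outputs $X_a$ and nonnegative costs of finitely many call plans $a$. It also specifies a budget $B>0$ and a finite class $\Pi$ of routers, each mapping contexts to plans. Router $\pi$ reveals $U_\pi=(Z,X_{\pi(Z)})$ at finite expected cost $C_\pi$. We assume that $\Pi_B=\{\pi:C_\pi\le B\}$ is nonempty and that every class has positive probability.

A *scheme* is any procedure, possibly randomized and adaptive, that calls plans on an item. We identify it with its transcript $T$, which contains $Z$, its random seed, and the returned outputs. Its cost is its expected expenditure.

A *portfolio* is a scheme that draws a set $S\subseteq\Pi$, possibly empty, independently of the item and runs every router in $S$. It is charged $\mathbb E\sum_{\pi\in S}C_\pi$. It is a *$\kappa$-portfolio* if always $S\subseteq\Pi_B$ and $|S|\le\kappa$, in which case it costs at most $\kappa B$.

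### 2.2 Classification metrics

For $Y\in\{0,1\}$, put $\rho=\mathbb P(Y=1)$ and $p_T=\mathbb P(Y=1\mid T)$. A binary rule $h$ has
$$F_\beta(h)=\frac{(1+\beta^2)\mathbb E[Yh]}{\mathbb Eh+\beta^2\rho}.$$
Let $V_\beta(T)$ be the best value of a rule based on $T$. Then $V_\beta^\star=\max_{\pi\in\Pi_B}V_\beta(U_\pi)$ is the population benchmark of ReCal-Route.

The inequality $F_\beta(h)\ge(1+\beta^2)t$ is equivalent to $\mathbb E[(p_T-t)h]\ge\beta^2\rho t$. This gives the familiar threshold characterization (e.g., Koyejo et al., 2014):
$$V_\beta(T)=(1+\beta^2)\tau,\quad\text{where}\quad \Gamma_T(\tau)=\beta^2\rho\tau,\qquad \Gamma_T(t):=\mathbb E(p_T-t)_+ . \tag{1}$$
The root $\tau$ is unique, and $\mathbf 1\{p_T>\tau\}$ attains the value.

For $Y\in\{1,\dots,m\}$, we say that $T$ *$\varepsilon$-reproduces* $\pi$ if, for every finite-valued rule $h(U_\pi)$, some randomized rule $h'(T)$ satisfies
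$$\sum_{y=1}^m \mathrm{TV}\{\mathrm{Law}(h\mid Y=y),\ \mathrm{Law}(h'\mid Y=y)\}\le\varepsilon. \tag{2}$$
This is a form of Le Cam deficiency. For a classifier, it controls the entire confusion matrix.

## 3 METHOD

This section constructs the portfolio for $m$ classes. Let $d=m-1$, let $\Delta\subset\mathbb R^m$ be the probability simplex, and fix a tolerance $\varepsilon\in(0,1/3]$.

**Step 1: representing tasks.** A *task* consists of a router $\pi\in\Pi_B$, a rule $h(U_\pi)$ with finite action set $H$, and payoffs $u:H\to[0,1]^m$ with one coordinate per class. Take finitely many tasks $j$, with weights $\nu_j>0$ summing to one. Define
$$K_j=\operatorname{conv}u_j(H_j),\quad G_j(\theta)=\max_{a\in K_j}\langle\theta,a\rangle,\quad K=\sum_j\nu_jK_j,\quad G=\sum_j\nu_jG_j .$$
Running router $\pi_j$ reveals $a_j=u_j(h_j(U_{\pi_j}))\in K_j$. After seeing only a few $a_j$, we want a random point of $K$ whose mean nearly dominates $v=\sum_j\nu_ja_j$.

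**Step 2: weighting tasks by curvature.** Put $\delta_j(x,z)=G_j(x+z)+G_j(x-z)-2G_j(x)$ and $\delta=\sum_j\nu_j\delta_j$. Set
$$s_j=\nu_j+\max_{x\pm z\in\Delta}\frac{\nu_j\,\delta_j(x,z/d)}{\delta(x,z)+\varepsilon},\qquad s=\sum_js_j,\qquad n=\lceil s\rceil. \tag{3}$$
A task receives extra weight if its value function bends where the others do not.

**Step 3: choosing baseline actions.** Given a current point $w\in K$, let $g(\theta)=G(\theta)-\langle\theta,w\rangle\ge0$. Let $x$ be the centroid of
$$\Omega=\{\theta\in\Delta:g(\theta)\le\min_\Delta g+\varepsilon\}.$$
Choose $b_j\in K_j$ maximizing $\langle x,\cdot\rangle$.

**Step 4: correcting the baseline.** Draw $I_1,\dots,I_n$ independently with $\mathbb P(I_l=j)=s_j/s$. For a step size $\eta$, compute
$$\widetilde v=\sum_j\nu_jb_j+\frac sn\sum_{l=1}^n\frac{\nu_{I_l}}{s_{I_l}}(a_{I_l}-b_{I_l}),\qquad w^+=(1-\eta)w+\eta\widetilde v. \tag{4}$$
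Replace $w$ by a point $w'\in K$ minimizing $\max_y(w^+_y-w'_y)$. Repeat Steps 3 and 4 for $R$ rounds, starting anywhere in $K$. Appendix A specifies $\eta$ and $R$. All indices can be drawn before the item is seen.

**Step 5: removing the dependence on tasks.** A minimax argument turns the guarantee for each $\nu$ into one portfolio that serves all tasks.

The output need not be close to $v$ on any single item. Since payoffs are linear, only its bias matters. This is what permits a rate faster than $\kappa^{-1/2}$.

## 4 THEORY

### 4.1 Sharing calls across $F_\beta$ metrics

For $b\ge2$ and an integer $\kappa\ge1$, set
$$r(\kappa,b)=\frac{1-b^{-1/\kappa}}{\kappa}\asymp\min\Big\{\frac1\kappa,\frac{\log b}{\kappa^2}\Big\}.$$
The proof of the following theorem is in Appendices B.1 and C.1.

**Theorem 1.** *(a) Every binary instance has a nonrandom $\kappa$-portfolio $T$ with*
$$\sup_{\beta\in[1/b,b]}\{V_\beta^\star-V_\beta(T)\}\le128\,r(\kappa,b).$$
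*(b) For every $\rho\in(0,1/10]$, there is an instance with prevalence $\rho$ in which every scheme $T$ of cost at most $\kappa B$ satisfies*
$$\sup_{\beta\in[1/b,b]}\{V_\beta^\star-V_\beta(T)\}\ge r(\kappa,b)/1152.$$

Thus no fixed multiple of the budget makes the regret vanish on all instances, even for $\beta\in[1/2,2]$.

### 4.2 Sharing calls with $m$ classes

Moderation labels often distinguish several kinds of violation. Our main result identifies the optimal exponent for any fixed number of classes. The proof is in Appendices A and C.2.

**Theorem 2.** *Fix $m\ge2$. There are constants $c,C>0$, depending only on $m$, such that the following hold.*

*(a) For every instance with $m$ classes and every $\varepsilon\in(0,1/3]$, some $\kappa$-portfolio with*
$$\kappa\le C\varepsilon^{-(m-1)/m}\log^6(1/\varepsilon)$$
*$\varepsilon$-reproduces every router in $\Pi_B$.*

*(b) For every integer $\kappa\ge1$, there is an instance with one paid binary judge and all class probabilities at least $1/(2m)$ with the following property. If a scheme of cost at most $\kappa B$ $\varepsilon$-reproduces every router in $\Pi_B$, then*
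$$\varepsilon\ge c\,\kappa^{-m/(m-1)}/\log(2\kappa).$$

### 4.3 Gain over a fixed per-item score

Any score of the label and the recalibrated probability has mean $\mathbb E\varphi(p_T)$ for some function $\varphi$. Accuracy corresponds to $\varphi(p)=\max\{p,1-p\}$. Minimizing the Brier risk $\mathbb E(Y-p_T)^2$ amounts to maximizing $\mathbb Ep_T^2$. The proof of the next theorem is in Appendices B.2 and C.3.

**Theorem 3.** *Let $\kappa\ge1$.*

*(a) In any binary instance, if $T$ minimizes the Brier risk among portfolios of cost at most $\kappa B$, then*
$$V_1^\star-V_1(T)\le\sqrt{V_1(T)/\kappa}.$$

*(b) For every $\varphi:[0,1]\to\mathbb R$ and $\rho\in(0,1/10]$, there is an instance with prevalence $\rho$ with the following property. If $T$ maximizes $\mathbb E\varphi(p_T)$ among schemes (or portfolios) of cost at most $\kappa B$, with ties broken toward lower cost, then*
$$V_1^\star-V_1(T)\ge1/(600\sqrt\kappa).$$

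The best fixed score therefore needs a budget factor of order $\varepsilon^{-2}$ to come within $\varepsilon$ of the optimal $F_1$. A portfolio chosen from the distribution needs only order $\varepsilon^{-1/2}$ to do so for all $\beta\in[1/2,2]$ at once.

## 5 APPLICATIONS

### 5.1 Learned routers

Conditional on the training data, a learned calling procedure is a scheme. Theorems 1(b) and 2(b) therefore hold at every sample size whenever the budget is met.

Conversely, the proof of Theorem 1(a) uses only precision–recall pairs, so it applies to empirical pairs. Suppose a class of affordable policies satisfies $|\widehat F_\beta-F_\beta|\le e_n$ uniformly over the class and $\beta\in[1/b,b]$. Then $\kappa$ policies selected from the data have regret at most $128\,r(\kappa,b)+2e_n$ against that class, for all these $\beta$.

### 5.2 Macro-$F_1$ and label shift

Condition (2) does not involve the class probabilities. Suppose these change to any values at least $q_0>0$, with the class-conditional laws fixed. For each class, the true-positive and predicted-positive probabilities of $h$ and $h'$ differ by at most $\varepsilon$. Their macro-$F_1$ scores therefore differ by at most $3\varepsilon/q_0$. The portfolio of Theorem 2 thus matches every router in $\Pi_B$ under all such shifts. Its cost after the shift is at most $\kappa$ times the largest post-shift cost in $\Pi_B$.

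## 6 CONCLUSION AND LIMITATIONS

Sharing judge calls across metrics has an unavoidable polynomial cost in budget, and we have determined its exponents. The upper bounds may run several routers on one item, which goes beyond the two-judge plans used in the ReCal-Route experiments. Theorems 2(a) and 3(a) are population results and carry no computational or sample-size guarantee. Theorem 3(b) does not cover scores retuned to the instance, such as the $F_1$-adapted baselines of Anonymous (2027). The decision used in Theorem 2(b) has a number of actions that grows with $\kappa$. For $m\ge3$ and a fixed number of actions, the sharp exponent remains open.

## A PROOF OF THEOREM 2(a)

We use the notation of Section 3 and put $\Lambda=\log(1/\varepsilon)\ge1$. Constants depend only on $m$, and distances are in $\ell_1$. Each $G_j$ is convex and 1-Lipschitz on $\mathbb R^m$ and takes values in $[0,1]$ on $\Delta$. Also, $G(\theta)=\max_{w\in K}\langle\theta,w\rangle$.

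### A.1 The sampling weights

**Lemma 1.** *We have $1\le s\le C\varepsilon^{-d/m}\Lambda$.*

*Proof.* The lower bound follows from $s_j\ge\nu_j$. Let $(x_j,z_j)$ attain the maximum in (3). Put $r=\varepsilon^{1/m}$ and partition $\Delta$ into at most $Cr^{-d}$ sets of diameter at most $r$. Group the tasks by the set containing $x_j$ and by the integer $k\ge0$ with
$$2^k\varepsilon\le\delta(x_j,z_j)+\varepsilon<2^{k+1}\varepsilon.$$
Since $\delta(x_j,z_j)\le2$, there are at most $Cr^{-d}\Lambda$ groups.

Fix a group $\mathcal G$. The coordinates of each $z_j$ sum to zero, so these vectors span a space of dimension at most $d$. Among them, choose a basis $\{z_i:i\in\mathcal B\}$ of their span with maximal absolute determinant. By Cramer's rule, each $z_j$ with $j\in\mathcal G$ is a combination of this basis with coefficients in $[-1,1]$.

The function $\delta_j(x,\cdot)$ is convex, even, nonnegative, and zero at the origin. The function $\delta_j(\cdot,z)$ is 4-Lipschitz. Hence
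$$\delta_j(x_j,z_j/d)\le\frac1d\sum_{i\in\mathcal B}\delta_j(x_j,z_i)\le\frac1d\sum_{i\in\mathcal B}\delta_j(x_i,z_i)+4r.$$
Multiply by $\nu_j$, sum over $\mathcal G$, and use $\sum_{j\in\mathcal G}\nu_j\delta_j(x_i,z_i)\le\delta(x_i,z_i)\le2^{k+1}\varepsilon$. The denominators in (3) are at least $2^k\varepsilon$, so
$$\sum_{j\in\mathcal G}(s_j-\nu_j)\le2+\frac{4r}{\varepsilon}\sum_{j\in\mathcal G}\nu_j .$$
Summing over groups gives $s\le1+Cr^{-d}\Lambda+4r/\varepsilon$. Finally, $r^{-d}=r/\varepsilon=\varepsilon^{-d/m}$. □

For $\theta,\theta'\in\Delta$ and $\lambda\in(0,1)$, define the Jensen gaps
$$J_j=\lambda G_j(\theta)+(1-\lambda)G_j(\theta')-G_j(\lambda\theta+(1-\lambda)\theta'),\qquad J=\sum_j\nu_jJ_j.$$

**Lemma 2.** *For all $j,\theta,\theta',\lambda$, we have $(\nu_j/s_j)J_j\le C\Lambda(J+\varepsilon)$.*

*Proof.* Put $\theta_t=\theta'+t(\theta-\theta')$. Let $\mu_j$ and $\mu$ be the second-derivative measures on $(0,1)$ of the convex functions $(\nu_j/s_j)G_j(\theta_t)$ and $G(\theta_t)$. The first function is 2-Lipschitz, so $\mu_j$ has mass at most 4. With $k(t)=\min\{(1-\lambda)t,\lambda(1-t)\}$,
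$$(\nu_j/s_j)J_j=\int k\,d\mu_j,\qquad J=\int k\,d\mu .$$

For $c\in(0,1)$, put $\ell=\min\{c,1-c\}$. Taking $x=\theta_c$ and $z=\ell(\theta-\theta')$ in (3) gives
$$\int(\ell/d-|t-c|)_+\,d\mu_j\le\int(\ell-|t-c|)_+\,d\mu+\varepsilon .$$
Since $k$ is concave and nonnegative on $[0,1]$,
$$\frac{k(c)}{\ell}(\ell-|t-c|)\le k(t)\le2k(c)\qquad\text{for }|t-c|\le\ell .$$
Also $k(c)\le\ell$. On the interval $W_c=\{|t-c|\le\ell/(2d)\}$ we therefore have
$$\int_{W_c}k\,d\mu_j\le\frac{4d\,k(c)}{\ell}\int(\ell/d-|t-c|)_+\,d\mu_j\le4d(J+\varepsilon).$$
At most $C\Lambda$ such intervals, spaced geometrically from each endpoint, cover $[\varepsilon,1-\varepsilon]$. Outside this range $k\le\varepsilon$, which contributes at most $4\varepsilon$. □

### A.2 The baseline

Fix $w\in K$, and let $g,\Omega,x,b_j$ be as in Step 3. Put $D_j(\theta)=G_j(\theta)-\langle\theta,b_j\rangle$. On $\Delta$, both $g$ and $D_j$ are 1-Lipschitz and take values in $[0,1]$.

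**Lemma 3.** *For all $\theta\in\Delta$ and all $j$,*
$$\sum_i\nu_iD_i(\theta)\le C\{g(\theta)+\varepsilon\},\qquad \frac{\nu_j}{s_j}D_j(\theta)\le C\Lambda\{g(\theta)+\varepsilon\}.$$

*Proof.* The set $\Omega$ is a $d$-dimensional convex body. We use the classical Minkowski–Radon property of its centroid (see Schneider, 2014):
$$\xi\in\Omega\quad\Longrightarrow\quad x-(\xi-x)/d\in\Omega. \tag{5}$$
Let $g_0=\min_\Delta g$. Applying (5) to a minimizer writes $x$ as a convex combination of that minimizer, with weight $1/m$, and another point of $\Omega$. Thus $g(x)\le g_0+\varepsilon d/m$.

Fix $\theta$, and put $A=g(\theta)+\varepsilon$ and $t=\varepsilon/(mA)\le1$. Convexity gives
$$g(x+t(\theta-x))\le g(x)+tg(\theta)\le g_0+\varepsilon.$$
By (5), $\theta'=x-(t/d)(\theta-x)$ lies in $\Omega$. Moreover, $x=\lambda\theta+(1-\lambda)\theta'$ with $\lambda=t/(d+t)\ge\varepsilon/(m^2A)$.

Subtracting a linear function does not change a Jensen gap. Since $D_j\ge0$ and $D_j(x)=0$, we have $J_j\ge\lambda D_j(\theta)$. Likewise,
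$$J=\lambda g(\theta)+(1-\lambda)g(\theta')-g(x)\le\lambda A+\varepsilon .$$
Hence $(J+\varepsilon)/\lambda\le(1+2m^2)A$. The first claim follows from $\sum_i\nu_iD_i(\theta)\le J/\lambda$, and the second from Lemma 2. □

### A.3 The bias of the output

**Lemma 4.** *One can choose $\eta$ and $R$ with $nR\le C\varepsilon^{-d/m}\Lambda^4$ so that, for every fixed choice of $a_j\in K_j$, the output $w_R\in K$ satisfies $\mathbb Ew_R\ge v-C\varepsilon\Lambda^2\mathbf 1$ coordinatewise.*

*Proof.* Condition on the current point $w$. By (4), $\mathbb E\widetilde v=v$. Since $\langle\theta,a_j-b_j\rangle\le D_j(\theta)$ and $s\le n$,
$$\langle\theta,\widetilde v\rangle-G(\theta)\le\widehat D(\theta):=\sum_{l=1}^n\frac{\nu_{I_l}}{s_{I_l}}D_{I_l}(\theta). \tag{6}$$
By Lemma 3 and $n\le2s$, there is a constant $C_1$ for which
$$X_\theta=\frac{\widehat D(\theta)}{C_1\Lambda\{g(\theta)+\varepsilon\}}$$
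is a sum of independent $[0,1]$-valued variables with $\mathbb EX_\theta\le1$. Thus $\mathbb Ee^{X_\theta}\le e^{e-1}$ and $\mathbb P(X_\theta>u)\le e^{2-u}$.

Take an $(\varepsilon/n)$-net of $\Delta$ with at most $(Cn/\varepsilon)^d$ points. Lemma 1 gives $\log(n/\varepsilon)\le C\Lambda$. By a union bound, with probability at least $1-\varepsilon/n$ we have $X_\theta\le C\Lambda$ on the whole net. Since $\widehat D$ is $n$-Lipschitz and $g$ is 1-Lipschitz, on this event
$$\widehat D\le L(g+\varepsilon)\quad\text{on }\Delta,\qquad L=C_2\Lambda^2\ge1 .$$

Set $\eta=1/(2L)$. By (6),
$$E:=\max_{\theta\in\Delta}\{\langle\theta,w^+\rangle-G(\theta)\}\le\max_\Delta\{-g/2+\eta\widehat D\}.$$
The right side is at most $\varepsilon/2$ on the event above and is always at most $n/2$. Hence $\mathbb E[E]\le\varepsilon$. The minimax theorem on $K\times\Delta$ gives $\min_{w'\in K}\max_y(w_y^+-w'_y)=E$. The next iterate therefore satisfies
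$$\mathbb E[w'\mid w]\ge(1-\eta)w+\eta v-\varepsilon\mathbf 1 .$$
After $R=\lceil\Lambda/\eta\rceil$ rounds, $\mathbb Ew_R\ge v-(e^{-\Lambda}+\varepsilon/\eta)\mathbf 1$. Lemma 1 gives the bound on $nR$. □

### A.4 One portfolio for all tasks

Let $\kappa=\lceil C\varepsilon^{-d/m}\Lambda^4\rceil$ and $\varepsilon_1=mC\varepsilon\Lambda^2$, with $C$ from Lemma 4. For a task $(\pi,h,u)$, define the value of a rule $h'$ as $\sum_y\mathbb E[u_y(h')\mid Y=y]$. For $S\subseteq\Pi_B$ with $|S|\le\kappa$, let $\mathrm{Reg}(S;\pi,h,u)$ be the value of $h$ minus the supremum of the values of randomized rules using the routers in $S$.

Fix finitely many tasks with weights $\nu$. Run Steps 2–4 with draws independent of the item, and let $S$ be the set of routers drawn. Write $w_R=\sum_j\nu_j\widehat a_j$ with $\widehat a_j\in K_j$. For task $j$, play a random action whose mean payoff vector is $\widehat a_j$. The draws and the $a_j$ take finitely many values, so these rules are measurable. Apply Lemma 4 conditionally on the item, then average coordinate $y$ given $Y=y$. This gives $\mathbb E\sum_j\nu_j\mathrm{Reg}(S;j)\le\varepsilon_1$. In particular, some $S$ satisfies this bound.

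There are finitely many sets $S$. We have shown that the convex hull of the vectors $(\mathrm{Reg}(S;\text{task}))_S$, over all tasks, misses the open orthant in which every coordinate exceeds $\varepsilon_1$. A separating hyperplane yields a distribution on $S$ with
$$\mathbb E\,\mathrm{Reg}(S;\pi,h,u)\le\varepsilon_1\quad\text{for every task}. \tag{7}$$
Let $T$ be the corresponding $\kappa$-portfolio.

Fix $\pi$ and $h$, and let $M$ be the matrix of class-conditional action probabilities of $h$. The matrices $M'$ attainable from $T$ form a bounded convex set. The left side of (2) equals $\max_u\langle u,M-M'\rangle$ over $u\in[0,1]^{m\times H}$. By the minimax theorem and (7), its infimum over $M'$ is at most $\varepsilon_1$.

For a target error $\varepsilon_0\le1/3$, take $\varepsilon=c\varepsilon_0/\log^2(1/\varepsilon_0)$ with $c$ small. Then $\varepsilon_1<\varepsilon_0$ and $\kappa\le C\varepsilon_0^{-d/m}\log^6(1/\varepsilon_0)$. □

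## B UPPER BOUNDS FOR BINARY LABELS

### B.1 Proof of Theorem 1(a)

A policy with precision $P$ and recall $R$ has $1/F_\beta=\alpha/P+(1-\alpha)/R$, where $\alpha=1/(1+\beta^2)$. Thus $1/V_\beta^\star$ is finite and concave in $\alpha\in(0,1)$, and hence continuous. Set $\varepsilon=\min\{8/\kappa,\ 64\log b/\kappa^2\}\le128\,r(\kappa,b)$.

Start with a policy optimal at $\beta_0=1$. Suppose we have a policy optimal at $\beta_i$, with precision $P_i$ and recall $R_i$. Stop if its regret is below $\varepsilon$ throughout $[1/b,\beta_i]$. Otherwise, let $\beta_{i+1}$ be the largest point of that interval at which its regret equals $\varepsilon$, and add a policy optimal there.

Let $F'$ and $F=F'+\varepsilon$ be the values of the old and new policies at $\beta_{i+1}$. Put $\omega_i=1-\beta_{i+1}^2/\beta_i^2$ and $\alpha=1/(1+\beta_{i+1}^2)\ge1/2$. Optimality at $\beta_i$ gives
$$\beta_i^2(1/R_i-1/R_{i+1})\le-(1/P_i-1/P_{i+1}),$$
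and therefore
$$1/F'-1/F\le\alpha\omega_i(1/P_i-1/P_{i+1}).$$
In particular $P_{i+1}>P_i$. Using $F'\le P_i/\alpha$ and $F\le P_{i+1}/\alpha$, we obtain $\varepsilon\le2\omega_i(P_{i+1}-P_i)$.

Over $N$ steps, the precision increments sum to at most one. Also $\omega_i\le\min\{1,2\log(\beta_i/\beta_{i+1})\}$, so $\sum_i\omega_i\le\min\{N,2\log b\}$. Cauchy–Schwarz gives $N^2\varepsilon/2\le\min\{N,2\log b\}$, whence $N\le\kappa/4$.

Exchanging precision with recall, and $\beta$ with $1/\beta$, handles $[1,b]$. In total we select at most $1+2\lfloor\kappa/4\rfloor\le\kappa$ policies. Running their routers makes each of their decisions available. □

### B.2 Proof of Theorem 3(a)

Write $p=p_T$, $V=V_1(T)$, and $\tau=V/2$. From $p^2\le\tau p+(p-\tau)_+$ and (1), we get $\mathbb Ep^2\le\rho V$.

Let $\Psi(c)$ be the largest posterior second moment over portfolios of cost at most $c$. Portfolios can be mixed, so $\Psi$ is concave and nonnegative on $[0,\infty)$. Fix $\pi\in\Pi_B$ and put $q=\mathbb P(Y=1\mid T,U_\pi)$. Adding $\pi$ costs at most $B$, so
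$$\mathbb E(q-p)^2=\mathbb Eq^2-\mathbb Ep^2\le\Psi((\kappa+1)B)-\Psi(\kappa B)\le\Psi(\kappa B)/\kappa\le\rho V/\kappa .$$
For a binary rule $h(U_\pi)$ with $Q=\mathbb Eh$, equation (1) and Cauchy–Schwarz give
$$\mathbb E[Yh]=\mathbb E[ph]+\mathbb E[(q-p)h]\le\tau(Q+\rho)+\sqrt{\rho QV/\kappa}.$$
Multiplying by $2/(Q+\rho)$ yields $F_1(h)\le V+\sqrt{V/\kappa}$. □

## C LOWER BOUNDS

In each construction, $Z$ indexes finitely many cells. There is a free plan with constant output, and $\Pi$ contains all assignments of plans to cells. A judge *splits* a cell with prior $\theta$ by $z$ if it returns a fair sign $\xi$ there and the resulting posterior is $\theta+\xi z$. Each cell is split by at most one judge, and all other outputs in that cell are constant.

For a scheme, let $c_i$ be the probability that it calls the splitting judge given cell $i$. Before that call, it sees only the cell, constants, and its own seed. Its posterior in that cell is therefore $\theta$ with probability $1-c_i$, and $\theta\pm z$ with probability $c_i/2$ each.

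**Lemma 5.** *Let $0<\zeta\le t$. Suppose that $\Gamma_T(t)\le\beta^2\rho t-A$ and $\mathbb P(p_T>t-\zeta)+\beta^2\rho\le H$, where $0<A\le\zeta H$. Then $V_\beta(T)\le(1+\beta^2)(t-A/H)$.*

*Proof.* The decreasing function $u\mapsto\Gamma_T(u)-\beta^2\rho u$ is $H$-Lipschitz on $[t-\zeta,t]$. It is therefore nonpositive at $t-A/H$, and (1) applies. □

### C.1 Proof of Theorem 1(b)

**The instance.** Put
$$N=2\kappa,\qquad \zeta=\frac1{16N},\qquad t_i=\frac18+(2i-1)\zeta,\qquad M_i=\rho\,b^{-(i-1)/\kappa}.$$
For $1\le i\le N$, cell $i$ has mass $\mu_i=M_i-M_{i+1}$ and prior $t_i$. Judge $i$ splits it by $\zeta$ and has price $B/\mu_i$. The intervals $(t_i-\zeta,t_i+\zeta)$ are disjoint subsets of $[1/8,1/4]$.

A further cell has mass $M_{N+1}=\rho/b^2$ and prior one. The remaining mass $1-\rho$ forms a cell whose prior is chosen to make the prevalence $\rho$. This prior lies in $[0,\rho/(1-\rho)]\subset[0,1/8)$.

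**A neglected metric.** Any scheme of cost at most $\kappa B$ has $\sum_ic_i\le\kappa$, so $c_j\le1/2$ for some $j$. Let $\pi_j$ call judge $j$ in cell $j$ and the free plan elsewhere. It costs $B$. Define $\beta$ by
$$\beta^2\rho t_j=\Gamma:=\Gamma_{U_{\pi_j}}(t_j).$$
By (1), $V_\beta^\star\ge(1+\beta^2)t_j$. We have $\frac34M_{N+1}\le\Gamma\le M_{N+1}+\rho/8\le3\rho/8$. Hence $3/b^2\le\beta^2\le3$, and $\beta\in[1/b,b]$. Also $\Gamma\le M_j$, so $\beta^2\rho\le8M_j$.

Splits outside cell $j$ do not cross $t_j$. Consequently,
$$\Gamma_T(t_j)=\Gamma-(1-c_j)\mu_j\zeta/2\le\Gamma-\mu_j\zeta/4,\qquad\mathbb P(p_T>t_j-\zeta)\le M_j .$$
Lemma 5 with $A=\mu_j\zeta/4$ and $H=9M_j$ gives regret at least $\zeta\mu_j/(36M_j)=r(\kappa,b)/1152$. □

### C.2 Proof of Theorem 2(b)

**The instance.** Here $|\cdot|$ is the Euclidean norm. Let $N=2\kappa$. Using a grid, choose $\theta_1,\dots,\theta_N\in\Delta$ within distance $1/(4m)$ of the uniform vector, with pairwise distances at least $r=cN^{-1/d}$. In particular, $r\le1/(2m)$. Put
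$$\gamma=1/\log(1/r)\in(0,1],\qquad\zeta=\gamma r/16 .$$
Fix a unit vector $\omega$ whose coordinates sum to zero. Cell $i$ has mass $1/N$ and prior $\theta_i$. One judge, of price one, splits every cell by $\zeta\omega$. All posterior coordinates are at least $1/(2m)$. Set $B=1/N$.

A scheme of cost at most $\kappa B$ again has $c_j\le1/2$ for some $j$. The router $\pi_j$ that calls the judge only in cell $j$ is affordable. We construct a decision problem in which calls in all other cells are worthless.

**The decision problem.** Use coordinates $x=\theta-\theta_j$, and write $x_i=\theta_i-\theta_j$. For $i\ne j$, let $\ell_i$ be the tangent plane of $\psi(x)=|x|^{1+\gamma}$ at $x_i$. Define
$$\Phi(x)=\max\Big\{\max_{i\ne j}\ell_i(x),\ \tfrac15\langle\omega,x\rangle,\ -\tfrac15\langle\omega,x\rangle\Big\}.$$
Each affine function is the expected payoff of an action, whose payoffs are its values at the vertices of $\Delta$. These lie in $[-4,4]$, because $\psi(x_i)\le1$, $|\nabla\psi(x_i)|\le2$, and $\Delta$ has diameter $\sqrt2$. We claim that, for $|z|\le\zeta$,
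$$\Phi(x_i+z)=\ell_i(x_i+z)\quad(i\ne j),\qquad\Phi(z)=|\langle\omega,z\rangle|/5. \tag{8}$$

Take distinct $i,k\ne j$, and let $R\ge R'$ be the norms of $x_i,x_k$ in decreasing order. The function $\psi$ is $\gamma R^{\gamma-1}$-strongly convex on the ball of radius $R$. Hence
$$\ell_i(x_i)-\ell_k(x_i)\ge\tfrac\gamma2R^{\gamma-1}|x_i-x_k|^2 .$$
Since $\nabla\psi(x)=(1+\gamma)|x|^{\gamma-1}x$ and $(R'^{\gamma-1}-R^{\gamma-1})R'\le R^{\gamma-1}(R-R')$, we also have
$$|\nabla\psi(x_i)-\nabla\psi(x_k)|\le4R^{\gamma-1}|x_i-x_k|.$$
As $4\zeta\le\gamma r/2$, these bounds give $\ell_i(x_i+z)\ge\ell_k(x_i+z)$. Next, $|x_i|^\gamma\ge r^\gamma=1/e$, so
$$\ell_i(x_i+z)\ge|x_i|^\gamma(|x_i|-2\zeta)\ge\frac{7}{8e}|x_i|\ge\frac15|x_i+z|.$$
This proves the first identity in (8). The second follows from $\ell_k(z)\le|x_k|^\gamma(-\gamma r+2\zeta)\le0$.

**The loss.** The best expected payoff from a transcript is the mean of $\Phi$ at its posterior. By (8), a call gains $\zeta/5$ in cell $j$ and nothing elsewhere. The best rule based on $U_{\pi_j}$ therefore beats every rule based on $T$ by at least $\zeta/(10N)$. If $T$ $\varepsilon$-reproduces $\pi_j$, this difference is at most $8\varepsilon$. Hence
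$$\varepsilon\ge\frac{\zeta}{80N}\ge\frac{c\,\kappa^{-1-1/d}}{\log(2\kappa)},$$
and $1+1/d=m/(m-1)$. □

### C.3 Proof of Theorem 3(b)

**The instance.** Let $k=\lfloor\sqrt\kappa\rfloor+1\le2\sqrt\kappa$ and $\zeta=1/(64k)$. Consider the grid of spacing $\zeta$ on $[1/8,1/4]$. Among its interior points, choose $t$ minimizing
$$D(t)=\varphi(t+\zeta)+\varphi(t-\zeta)-2\varphi(t).$$
Choose $t'\in\{9/64,15/64\}$ so that $[t'-1/64,t'+1/64]$ is disjoint from $(t-\zeta,t+\zeta)$. This is possible because the two candidate intervals are $1/16>2\zeta$ apart.

Cells 1 and 2 each have mass $\mu=\rho/2$, with priors $t$ and $t'$. Judge 1 splits cell 1 by $\zeta$ at price $B/\mu$. Judge 2 splits cell 2 by $k\zeta=1/64$ at price $\kappa B/\mu$. A third cell has prior one and mass $M$, determined by
$$M(1-t)+\mu\zeta/2+\mu(t'-t)_+=\rho t. \tag{9}$$
Then $0\le M\le\rho/3$. These three cells contain positive mass less than $\rho$. The remaining mass forms a cell whose prior makes the prevalence $\rho$, and this prior is at most $\rho/(1-4\rho/3)<1/8$.

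The router that calls only judge 1, in cell 1, costs $B$. By (9) and (1), its value is $2t$.

**The score spends the budget elsewhere.** Every scheme of cost at most $\kappa B$ has $c_1+\kappa c_2\le\kappa$. Conversely, a portfolio attains any pair $(c_1,c_2)\in[0,1]^2$ at cost $(c_1+\kappa c_2)B$. Relative to making no calls, the score changes by $\frac\mu2\{c_1D(t)+c_2D'\}$, where
$$D'=\varphi(t'+k\zeta)+\varphi(t'-k\zeta)-2\varphi(t')=\sum_{|i|<k}(k-|i|)D(t'+i\zeta)\ge k^2D(t).$$
If $D(t)>0$, then $D'>\kappa D(t)$ and the only optimal pair is $(0,1)$. If $D(t)\le0$, the cheapest maximizer also has $c_1=0$.

In both cases $\Gamma_T(t)=\rho t-\rho\zeta/4$ and $\mathbb P(p_T>t-\zeta)\le4\rho/3$. Lemma 5 with $A=\rho\zeta/4$ and $H=7\rho/3$ gives
$$V_1^\star-V_1(T)\ge\frac{3\zeta}{14}\ge\frac1{600\sqrt\kappa}. \qquad\square$$
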